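# A sharp smoothness threshold for bootstrap tests of partial monotonicity and convexity in function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity or convexity of a coefficient function on a sub-interval is often tested by comparing constrained and unconstrained fits, with a wild bootstrap drawn from the constrained fit. We determine when this calibration is valid for a constraint on one coefficient of a function-on-scalar model with sparse longitudinal data. The fits are quadratic splines for monotonicity and cubic splines for convexity, with $K\asymp n^\kappa$ equally spaced knots and $\kappa<1/2$.

Over Hölder balls of smoothness $s$, there is a threshold at $s^*=1/\kappa-1/2$. Below it, the size of the test tends to one. Above it, provided $K$ has at least the usual order $n^{1/7}$ or $n^{1/9}$, the test keeps its asymptotic level once the critical value is raised by an arbitrarily small multiple of $\sqrt K/n$. This adjustment is unnecessary when $\kappa>1/3$ for monotonicity or $\kappa>1/5$ for convexity. At the usual orders of $K$, the thresholds are $13/2$ and $17/2$. We also obtain the asymptotic distribution of the statistic under the null hypothesis and local alternatives.

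The main tool is an oracle inequality for the bias of shape-constrained least squares. In Gaussian regression on a regular grid, under a sign constraint on the $k$th derivative, it shows that the worst-case integrated squared bias has order $n^{-2s/(2s+1)}$, up to a factor $\log^2 n$, for all $s\ge k\ge1$.

**Keywords:** longitudinal data, partial shape constraints, regression splines, wild bootstrap, bias of isotonic regression.

## 1 Introduction

Function-on-scalar regression describes how the effects of baseline covariates change over time. For independent subjects $i=1,\dots,n$, the model is

$$
Y_i(t)=\sum_{j=1}^p\beta_j(t)X_{i,j}+\varepsilon_i(t)\qquad(t\in[0,1]).\tag{1.1}
$$

Scientific questions often concern the shape of one coefficient during part of the follow-up. In the two clinical trials analyzed by Han, Park and Kim [13], for example, the question is whether a treatment effect keeps improving over specified weeks.

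Those authors test such hypotheses through the squared distance between constrained and unconstrained estimates, calibrated by a wild bootstrap. They leave its asymptotic distribution open and support the calibration by simulation. Validity is a delicate question. The null distribution depends on how far the true coefficient lies from each of a growing number of constraints, and the constrained fit distorts these distances.

In fixed dimension, resampling at the boundary of a parameter space is known to be unreliable [1, 9]. Fang and Seo [10] obtain valid tests for convex cones with a different calibration, which shrinks the fitted value toward the vertex. Normal approximations for Gaussian projection statistics appear in [12, 14]. These results do not identify the functions for which resampling from the constrained fit is valid.

Our answer depends on the bias of the constrained fit. Its risk is well understood, and is nearly parametric for monotone signals with few constant pieces and convex signals with few affine pieces [4, 6]. Much less is known about its bias. Dai, Song, Barber and Raskutti [7] bound the interior pointwise bias of isotonic regression by $n^{-s/3}$, up to logarithms, when $1\le s\le2$ and the slope is bounded away from zero. They also show that a zero of the slope can make the bias as large as the estimation error. Wang [16] gives bias lower bounds in multivariate convex and Lipschitz regression. For testing, we need an upper bound that permits flat stretches and arbitrarily many zeros.

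This article makes three contributions. First, we show that the integrated squared bias is nearly parametric for shape-constrained signals with few polynomial pieces *of any fixed degree*. Thus the bias benefits from every degree of smoothness, although the estimator does not. Second, we derive the asymptotic distribution of the spline test statistic, allowing non-Gaussian errors, heteroscedasticity and within-subject dependence. Third, for a monotonicity or convexity constraint on one coefficient, we locate the smoothness at which the bootstrap changes from having size one to being valid, with the qualifications in Theorem 2.4.1.

Section 2.1 specifies the procedure. Section 2.2 treats the bias, Section 2.3 the asymptotic distribution, and Section 2.4 the threshold. Section 3 discusses limitations. All proofs are in the Supplementary Material that follows it.

## 2 Methodology

### 2.1 Problem setup

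We observe $\mathbf X_i$ and $Y_{i,l}=Y_i(T_{i,l})$ for $l=1,\dots,L_i$. For a fixed interval $\mathcal I\subset[0,1]$ of positive length, consider

$$
H_0:\quad \beta_1\text{ is nondecreasing }(k=1)\text{ or convex }(k=2)\text{ on }\mathcal I.
$$

The other coefficients are unrestricted. Let $\widetilde X$ be the residual from the population linear regression of $X_1$ on the other covariates. Rescale $X_1$ so that $\mathrm E\widetilde X^2=1$. We impose the following conditions.

- **(S1)** Subjects are i.i.d. The positive integer $L$, the visit times and $(\mathbf X,\varepsilon)$ are independent, with laws not depending on $n$. The visit times are i.i.d. with a positive Lipschitz density $\pi$ on $[0,1]$.
- **(S2)** The vector $\mathbf X$ is bounded and $\Sigma=\mathrm E\mathbf X\mathbf X^\top$ is positive definite. The error is a measurable process, to which independent i.i.d. measurement errors may be added. It satisfies $\mathrm E\{\varepsilon(t)\mid\mathbf X\}=0$ and $\sup_t\mathrm E|\varepsilon(t)|^j<\infty$ for every $j$.
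- **(S3)** The function $\sigma^2(t)=\mathrm E(1/L)\,\mathrm E\{\widetilde X^2\varepsilon(t)^2\}$ is positive and Lipschitz.
- **(S4)** All coefficients are fitted by splines of order $q=k+2$ on $K\asymp n^\kappa$ equal knot intervals, where $0<\kappa<1/2$. The endpoints of $\mathcal I$ are knots.

Let $\widetilde{\boldsymbol\beta}$ minimize $\sum_iL_i^{-1}\sum_l\{Y_{i,l}-\mathbf X_i^\top\boldsymbol\beta(T_{i,l})\}^2$ over these splines, and let $\widehat{\boldsymbol\beta}$ minimize it subject to $H_0$. These are the $I$-spline and $C$-spline estimators of [13]. The test statistic is

$$
D_n=\frac1n\sum_{i=1}^n\frac1{L_i}\sum_{l=1}^{L_i}
\big\{\mathbf X_i^\top(\widehat{\boldsymbol\beta}-\widetilde{\boldsymbol\beta})(T_{i,l})\big\}^2.\tag{2.1}
$$

Fix the number $B$ of bootstrap samples. For $r=1,\dots,B$, compute $D_n^{(r)}$ from

$$
Y_{i,l}^{(r)}=\mathbf X_i^\top\widehat{\boldsymbol\beta}(T_{i,l})
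+w_i^{(r)}\{Y_{i,l}-\mathbf X_i^\top\widetilde{\boldsymbol\beta}(T_{i,l})\}.
$$

The multipliers are i.i.d. and independent of the data, with mean zero, variance one and all moments finite. Define

$$
p_n(\eta)=\frac1B\sum_{r=1}^B\mathbb I\{D_n^{(r)}+\eta\sqrt K/n>D_n\}.
$$

The test rejects when $p_n(\eta)<\alpha$, where $\alpha\in(0,1)$. Its nominal Monte Carlo level is $\alpha_B=\lceil\alpha B\rceil/(B+1)$. The ordinary test has $\eta=0$. A small $\eta>0$ guards against a degenerate null distribution, as does the uniformity factor of Andrews and Shi [2].

*Remark 1.* The statistic in [13] integrates against $\mathrm dt$ in place of averaging over visits. When $\pi$ is uniform, all our results also hold for that statistic. The details of the cluster wild bootstrap in [13] are deferred to a supplement, and our statements concern the standard scheme written above. Theorem 2.4.1 is unchanged if constrained residuals are used.

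Let $\mathcal H(s,R)$ be the class of coefficient vectors whose components have Hölder norm of order $s$ at most $R$. For integer $s$, the derivative of order $s-1$ is required to be Lipschitz. Let $\mathcal H_0(s,R)$ be the subclass satisfying $H_0$.

### 2.2 Estimation: Bias of shape-constrained least squares

In this subsection, $k$ is any positive integer. Let $\Delta$ be the forward difference, and put

$$
(A\theta)_i=\Delta^k\theta_i\quad(1\le i\le d-k),\qquad
\mathcal C=\{\theta\in\mathbb R^d:A\theta\ge0\},
$$

where $d\ge k+2$. We observe $\theta+Z$, with $Z=G^{-1}\xi$ and $\xi\sim N(0,\Omega)$. Let $\Pi$ be the projection onto $\mathcal C$ in the norm $\|x\|^2=x^\top Gx$. Define

$$
\hat\theta=\Pi(\theta+Z),\quad b(\theta)=\mathrm E\hat\theta-\theta,\quad
F(y)=\|y-\Pi y\|^2,\quad m(\theta)=\mathrm EF(\theta+Z).
$$

Call an index $i$ interior if $q<i\le d-q$. We use two conditions, with constants $q$, $C_0$ and a drift parameter $\rho\in[0,1]$.

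- **(G1)** The symmetric matrices $G$ and $\Omega$ have eigenvalues in $[1/C_0,C_0]$, and $G_{ij}=0$ for $|i-j|>q$.
- **(G2)** For each integer $t\ge1$, there is a copy $\xi'$ of $\xi$ on the same probability space such that, whenever the indices involved are interior,
$$|G_{i+t,j+t}-G_{ij}|\le C_0\rho t,\qquad \mathrm E(\xi'_{i+t}-\xi_i)^2\le C_0\rho^2t^2.$$

Ordinary least squares with i.i.d. Gaussian errors satisfies both conditions with $\rho=0$.

**Theorem 2.2.1.** *Suppose (G1)–(G2) hold. Let $\vartheta\in\mathbb R^d$ be a polynomial of degree at most $r_0$ on each of $N$ intervals partitioning $\{1,\dots,d\}$. Then, for every $\theta\in\mathbb R^d$,*

$$
\|b(\theta)\|^2\le C\big\{F(\theta)+\|\theta-\vartheta\|^2+(N+d\rho^{2/3})\log^2d\big\},
$$

*where $C$ depends only on $k,q,C_0,r_0$.*

The term $F(\theta)$ vanishes when the constraint is correctly specified. The corresponding inequalities for the risk [4, 6] use pieces of degree below $k$. Here the degree is arbitrary, and the polynomial coefficients are unrestricted.

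**Corollary 2.2.2.** *Let $\theta_i=\beta(i/n)$ for $1\le i\le n$, and let $G=\Omega=I_n$. For every $s\ge k$ and $R>0$, there are $c,C>0$ such that, for large $n$,*

$$
c\,n^{-2s/(2s+1)}\le\sup_\beta\frac1n\sum_{i=1}^n(\mathrm E\hat\theta_i-\theta_i)^2
\le C\,n^{-2s/(2s+1)}\log^2n.
$$

*The supremum is over functions of $s$-Hölder norm at most $R$ with $\beta^{(k)}\ge0$ almost everywhere.*

*Remark 2.* Isotonic regression has risk of order $n^{-2/3}$ even at an increasing linear function. Nevertheless, for every $s\ge1$, its squared bias has the order of the minimax risk for smoothness $s$, up to logarithms. No tuning parameter or strict monotonicity is involved.

### 2.3 Testing: Asymptotic distribution

Let $\phi_j$ be the uniform B-splines in (S4). Write the $L^2(\pi)$ spline projection of $\beta_1$ as $\sqrt{K/n}\sum_j\theta_j\phi_j$. Let $\theta\in\mathbb R^d$ collect the coefficients of the $d=K|\mathcal I|+q-1$ B-splines that do not vanish identically on $\mathcal I$. From now on, $\boldsymbol\beta$ may depend on $n$.

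**Proposition 2.3.1.** *Suppose (S1)–(S4) hold. There are matrices $G,\Omega$, given in Section D and not depending on $\boldsymbol\beta$, with the following properties.*

*(a) Condition (G1) holds. Moreover, $\xi=\xi^0+\xi^1$, where $\mathrm E\|\xi^1\|^2=O(1)$ and $(G,\xi^0)$ satisfies (G1)–(G2) with $\rho=1/K$.*

*(b) If $\boldsymbol\beta\in\mathcal H(1,R)$ and $F(\theta)=O(K)$, the data can be coupled with independent copies $Z_0,\dots,Z_B$ of $Z$ so that*

$$
nD_n=F(\theta+Z_0)+o_P(\sqrt K),\qquad
nD_n^{(r)}=F\{\Pi(\theta+Z_0)+Z_r\}+o_P(\sqrt K).
$$

**Theorem 2.3.2.** *Suppose (S1)–(S4) hold and $\boldsymbol\beta\in\mathcal H(1,R)$. Put $v_n^2=\operatorname{Var}F(\theta+Z)$.*

*(a) If $F(\theta)=O(K)$, the Lévy distance between the law of $\{nD_n-m(\theta)\}/\sqrt K$ and $N(0,v_n^2/K)$ tends to zero. If $F(\theta)/K\to\infty$, the test rejects with probability tending to one for every fixed $\eta$.*

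*(b) Let $\beta_1=p_0+(\sqrt K/n)^{1/2}g$, where $p_0$ is a polynomial of degree below $k$ and $g$ is a fixed Lipschitz function. Then*

$$
\frac{nD_n-K\int_{\mathcal I}\sigma^2}{(2K\int_{\mathcal I}\sigma^4)^{1/2}}
\xrightarrow{d}N(\mu,1),\qquad
\mu=\frac{\inf_f\int_{\mathcal I}(g-f)^2\pi}{(2\int_{\mathcal I}\sigma^4)^{1/2}},
$$

*where $f$ ranges over functions with the hypothesized shape on $\mathcal I$. Jointly, the bootstrap statistics, standardized in the same way, converge to standard normal variables. All $B+1$ limits are independent.*

### 2.4 Testing: The smoothness threshold

**Theorem 2.4.1.** *Suppose (S1)–(S4) hold. Let $s\ge k$ and $R>0$, and put*

$$
s^*=\frac1\kappa-\frac12.
$$

*(a) If $s<s^*$, there are infinitely differentiable $\boldsymbol\beta_n\in\mathcal H_0(s,R)$ such that*

$$
\mathrm P_{\boldsymbol\beta_n}\{p_n(\eta)=0\}\to1\qquad\text{for every fixed }\eta\ge0.
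$$

*(b) If $s>s^*$ and $\kappa\ge1/(2q+1)$, then*

$$
\limsup_{n\to\infty}\sup_{\boldsymbol\beta\in\mathcal H_0(s,R)}
\mathrm P_{\boldsymbol\beta}\{p_n(\eta)<\alpha\}\le\alpha_B\qquad\text{for every }\eta>0.
$$

*(c) Under the conditions of (b), if also $\kappa>1/(2k+1)$, the size of the ordinary test $(\eta=0)$ over $\mathcal H_0(s,R)$ converges to $\alpha_B$. Without this extra condition, the same holds over the subclass in which $\beta_1^{(k)}$ vanishes on some sub-interval of $\mathcal I$ of a prescribed positive length.*

*Remark 3.* The choice $K\asymp n^{1/(2q+1)}$ in [13] gives $s^*=2q+1/2$. This is more than twice the smoothness $q$ needed for the optimal estimation rate. More generally, the familiar choices $K\asymp n^{1/(2s+1)}$ for estimation and $K\asymp n^{2/(4s+1)}$ for goodness-of-fit testing both give size one over $\mathcal H_0(s,R)$.

*Remark 4.* The threshold compares two quantities. The statistic $nD_n$ fluctuates on a scale of at most $\sqrt K$. A null function of smoothness $s$ can have about $n^{1/(2s+1)}$ statistically visible steps or bends, each of which lowers the bootstrap mean by a constant. Theorem 2.2.1 shows that, up to logarithms and terms of order $o(\sqrt K)$, no null function can do worse.

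## 3 Discussion

Resampling from the constrained fit is valid, in the sense of Theorem 2.4.1, when the number of knots is polynomially larger than the *square* of the effective dimension $n^{1/(2s+1)}$. It can fail completely when the number is polynomially smaller. A number of knots suited to estimation is therefore not automatically suited to testing. The failure concerns worst-case size along a sequence of null functions, so it does not contradict the simulations at fixed coefficients in [13].

We have not treated the boundary case $s=s^*$, data-driven knots or the kernel estimator. Simultaneous constraints on several correlated coefficients also remain open. Their fitted values can fluctuate on different scales at the same location, whereas the argument in Section B uses one scale at each location.

# Supplementary Material

Write $|x|$ for the Euclidean norm, $|x|_I$ for its restriction to $I$, $x\cdot y$ for the Euclidean inner product, and $\langle x,y\rangle=x^\top Gy$. Products of sequences are entrywise. Positive constants $c,C$ may change from line to line, but do not depend on $d$, $n$ or the signal.

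## A Preliminary estimates

Assume (G1). The maps $\Pi$ and $\mathcal R(y)=y-\Pi y$ are 1-Lipschitz in $\|\cdot\|$, and $F$ has gradient $2\mathcal R$ with respect to $\langle\cdot,\cdot\rangle$. The variational inequality for $\Pi y$ and the bound $F(y+x)\le\|y+x-\Pi y\|^2$ give

$$
\|\mathcal R(y+x)-\mathcal R(y)\|^2\le F(y+x)-F(y)-2\langle\mathcal R(y),x\rangle\le\|x\|^2.\tag{A.1}
$$

Since $b(\theta)=-\mathrm E\mathcal R(\theta+Z)$, the bias is 1-Lipschitz, and

$$
\|b(\theta+x)-b(\theta)\|^2\le m(\theta+x)-m(\theta)+2\langle b(\theta),x\rangle\le\|x\|^2.\tag{A.2}
$$

This description of the bias as a gradient is also used in [16].

Put $a=A\theta$, $u=\hat\theta-\theta$ and $b=\mathrm Eu$. There is a unique Lagrange multiplier $\lambda$ such that

$$
Gu=\xi+A^\top\lambda,\qquad\lambda\ge0,\qquad a+Au\ge0,\qquad\lambda(a+Au)=0.\tag{A.3}
$$

With $\Lambda=\mathrm E\lambda$, we have $Gb=A^\top\Lambda$. By Gaussian concentration, for every deterministic $f$,

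$$
f\cdot(u-b)\text{ and }f\cdot A^\top(\lambda-\Lambda)
\text{ are sub-Gaussian with variance proxy }C|f|^2.\tag{A.4}
$$

In particular, $\mathrm E(u_i-b_i)^2+|\mathrm E\xi_iu_i|\le C$ at every site.

Extend multipliers by zero, so that $(A^\top\lambda)_i=(-1)^k\Delta^k\lambda_{i-k}$. The discrete product rule is

$$
\{A^\top(\psi\lambda)-\psi A^\top\lambda\}_i
=(-1)^k\sum_{j=1}^k\binom kj(\Delta^j\psi)_{i-j}(\Delta^{k-j}\lambda)_{i-k}.\tag{A.5}
$$

For an interval $I$ of $\ell$ sites, let $I_j$ be its enlargement by $j\ell$ sites on each side.

**Lemma A.1.** *Suppose $\ell\ge4k$ and $I_1\subset\{1,\dots,d-k\}$. Put $H=1+|b|_{I_1}+\ell^{k+1/2}\max_{I_1}|a_i|$. For every deterministic $\psi$ supported on $I$ with entries in $[-1,1]$,*

$$
\mathrm E\big(\max_I|u_i|+\operatorname{TV}_Iu\big)^2\le CH^2/\ell,\qquad
\mathrm E|u-b|_I^2+|\mathrm E(\psi\xi)\cdot u|\le CH.
$$

*Proof.* Choose a smooth bump $1_I\le f\le1_{I_1}$ such that $A^\top f$ is supported in $I_1$ and $|A^\top f|\le C\ell^{1/2-k}$. Since $Au\ge-a$,

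$$
\sum_I|(Au)_i|\le u\cdot A^\top f+6\ell\max_{I_1}|a_i|.
$$

By (A.4), the right side has $L^2(\mathrm P)$ norm at most $C\ell^{1/2-k}H$.

The discrete Taylor formula gives $u=p+z$ on $I$, where $p$ is a polynomial of degree below $k$ and $\max_I|z_i|+\operatorname{TV}_Iz\le C\ell^{k-1}\sum_I|(Au)_i|$. If $P$ is the Euclidean projection onto these polynomials on $I$, then $p=Pu-Pz$ and $\mathrm E|Pu|^2\le|b|_I^2+C$. Also, $\max_I|p_i|+\operatorname{TV}_Ip\le C\ell^{-1/2}|p|_I$. The first bound follows.

Let $Q$ average over $M=\min(\ell,\lceil H\rceil)$ nearly equal blocks of $I$. Then $\mathrm E|Q(u-b)|^2\le CM$. The remainder $|u-Qu|_I^2$ is at most $C(\ell/M)(\operatorname{TV}_Iu)^2$, and is zero if $M=\ell$. This proves the variance bound.

Finally, the partial sums $S_i$ of $\psi\xi$ are Gaussian with $\mathrm E(S_i-S_j)^2\le C|i-j|$. Dudley's bound gives $\mathrm E\max_IS_i^2\le C\ell$. Summation by parts and the first bound complete the proof. ∎

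## B Proof of Theorem 2.2.1

Both $b$ and $\sqrt F$ are 1-Lipschitz, so we may assume $\theta=\vartheta$. Put $e=\theta-\Pi\theta$. Since $\|b\|\le\|e\|+C\sqrt d$, we may assume $|e|^2\le d$. If $\rho>0$, subdivide the polynomial pieces to have length at most $\rho^{-2/3}$. This adds at most $2d\rho^{2/3}$ pieces. With $N$ now denoting the new number, we must prove

$$
|b|^2\le C|e|^2+CN\log^2d.\tag{B.1}
$$

**Step 1: A partition adapted to the signal.** Let $S$ consist of the endpoints of the pieces and the real parts of all complex roots of the nonzero polynomials representing $a$. It has $O(N)$ elements.

Fix a small $c_1>0$ and a large $\ell_0$. Take the maximal dyadic intervals $I$ with length $\ell\le c_1\operatorname{dist}(I,S)$. Call those with $\ell\ge\ell_0$ *regular*, and split all remaining sites into singletons. This Whitney partition has $O(N\log d)$ members.

The enlargements $I_6$ of regular intervals have bounded overlap, and overlapping ones have comparable lengths. Each consists of interior sites and lies well inside one polynomial piece. Factoring that polynomial shows that $a$ has constant sign on $I_6$ and, with $\bar a=\max_{I_6}|a_i|$,

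$$
\bar a/2\le|a_i|\le\bar a,\qquad|\Delta^ja_i|\le C\bar a\ell^{-j}\quad(j=1,2).\tag{B.2}
$$

Set $M_I=|b|_{I_6}^2+\log d$ for regular intervals and $M_I=\log d$ for singletons. Then

$$
\sum_IM_I\le C|b|^2+CN\log^2d.\tag{B.3}
$$

For a regular interval, let $w$ be the least positive integer satisfying

$$
\bar a\,w^{k+1/2}\ge C_1M_I^{1/2},
$$

with $w=\infty$ if $\bar a=0$. The constant $C_1$ is chosen in Step 2. Let $\delta>0$ be small, to be chosen last. Constants depend on $\delta$ only when written $C_\delta$.

Call a regular interval *steep* if $w\le\delta\ell$, and call all other members *flat*. For every flat member and every $\psi$ as in Lemma A.1,

$$
\mathrm E|u-b|_I^2+|\mathrm E(\psi\xi)\cdot u|\le C_\delta M_I^{1/2}.\tag{B.4}
$$

This follows from Lemma A.1 if $\delta\ell\ge1$, and from the single-site bound otherwise.

**Step 2: The multiplier has many zeros on a steep interval.** Fix a steep $I$ and write $M=M_I$. For any window of $w$ consecutive sites in $I_5$, choose $f\ge0$ supported there, with $\sum_if_i\ge cw$ and $|A^\top f|\le Cw^{1/2-k}$. By (B.2),

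$$
|f\cdot a|\ge cC_1w^{1/2-k}M^{1/2}.
$$

By (A.4), outside an event of probability at most $d^{-4k-2}$, all these windows satisfy $|f\cdot Au|\le Cw^{1/2-k}M^{1/2}$. For large $C_1$, it follows that $f\cdot(a+Au)\ne0$. Complementarity in (A.3) then forces $\lambda$ to have a zero in every window.

We always have $|\lambda|\le Cd^k|A^\top\lambda|\le Cd^k(|\xi|+|e|)$. The exceptional event therefore contributes at most $C$ to $\mathrm E|\lambda|^2$.

Cover $I_4$ by disjoint blocks $J\subset I_5$ of $kw$ sites. Outside the exceptional event, each contains $k$ zeros of $\lambda$. A divided difference of order $j$ at integer nodes is a convex combination of the intervening values of $\Delta^j\lambda/j!$. Hence each of $\lambda,\dots,\Delta^{k-1}\lambda$ takes both a nonpositive and a nonnegative value on $J$, and

$$
\max_J|\Delta^{k-j}\lambda_i|\le(kw)^{j-1}\operatorname{osc}_J\Delta^{k-1}\lambda\qquad(1\le j\le k).
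$$

Increments of $\Delta^{k-1}\lambda$ are, up to sign, sums of consecutive entries of $A^\top\lambda$. By (A.4), the expected squared oscillation is at most $Cw(|Gb|_{J+k}^2+\log d)$. Summing over blocks gives

$$
\mathrm E|\Delta^{k-j}\lambda|_{I_4}^2\le Cw^{2j}V,\qquad V=M+(\ell/w)\log d.\tag{B.5}
$$

Since $wV/\ell\le\delta M+\log d\le2M$, we obtain

$$
\sum_{j=1}^k\ell^{-2j}\mathrm E|\Delta^{k-j}\lambda|_{I_4}^2\le C\delta M.\tag{B.6}
$$

**Step 3: The mean multiplier is smooth on a steep interval.** We claim that

$$
|A^\top\Lambda|_{I_1}^2\le C\{M(\delta M+\log d)\}^{1/2}.\tag{B.7}
$$

If $w=1$, then $\lambda=0$ on $I_5$ outside the exceptional event, and the claim holds. Otherwise, minimality of $w$ gives $\bar aw^{k+1/2}\le CM^{1/2}$. We adapt the difference-quotient method for variational inequalities [11], translating the signal while keeping the noise almost fixed.

Let $\tau=\lceil\sqrt{\ell w}\rceil\le2\sqrt\delta\,\ell$, and fix $1\le t\le\tau$. Solve (A.3) with the noise $\xi'$ from (G2), and set

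$$
u_i'=u_{i+t}(\xi'),\quad\lambda_i'=\lambda_{i+t}(\xi'),\quad a_i'=a_{i+t},\quad
z=u-u',\quad v=\lambda-\lambda'.
$$

On $I_3$ we have $Gz=A^\top v+g$, where

$$
g_i=\xi_i-\xi'_{i+t}+\sum_j(G_{i+t,j+t}-G_{ij})u_j'.
$$

Now $\mathrm E|u|_{I_5}^2\le M+C\ell$, $\rho^2\ell^3\le1$ and $1/\ell\le\delta$. Therefore

$$
\mathrm E|g|_{I_3}^2+\ell^{-2}\mathrm E|z|_{I_3}^2
\le C(\rho^2\tau^2+\ell^{-2})(M+\ell)\le C\delta M.\tag{B.8}
$$

Let $\chi$ be the $k$th power of a smooth cutoff equal to one on $I_2$ and supported in $I_{5/2}$. Then $|(\Delta^j\chi^2)_{i-j}|\le C\ell^{-j}(\chi_i+1/\ell)$ for $1\le j\le k$. Complementarity gives $v(Az)\le v(a'-a)$ entrywise. Thus

$$
z\cdot A^\top(\chi^2v)\le v\cdot h,\qquad h=\chi^2(a'-a).
$$

Expand the left side by (A.5), substitute $A^\top v=Gz-g$, and use

$$
z\cdot\chi^2Gz=\|\chi z\|^2+\tfrac12\sum_{i,j}G_{ij}(\chi_i-\chi_j)^2z_iz_j.
$$

With $Q=\sum_{j=1}^k\ell^{-j}|\Delta^{k-j}v|_{I_3}$, this yields

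$$
c|\chi z|^2\le v\cdot h+|g|_{I_3}|\chi z|+C\ell^{-2}|z|_{I_3}^2
+CQ\big(|\chi z|+\ell^{-1}|z|_{I_3}\big).
$$

By Young's inequality, (B.6) and (B.8),

$$
\mathrm E|\chi z|^2\le C\delta M+C|\mathrm Ev\cdot h|.
$$

Taking expectations gains one more difference of $a$. Indeed, $\xi'$ has the law of $\xi$, so $\mathrm Ev_i=\Lambda_i-\Lambda_{i+t}$. By (B.2) and (B.5),

$$
|\mathrm Ev\cdot h|=\Big|\sum_i\Lambda_i(h_i-h_{i-t})\Big|
\le C\frac{\bar a\tau^2}{\ell^2}\sqrt\ell\,w^kV^{1/2}
\le C\{M(\delta M+\log d)\}^{1/2}.
$$

Since $A^\top(\Lambda-\Lambda_{\cdot+t})=\mathrm E(Gz-g)$ on $I_1$, its squared norm there is bounded by the right side of (B.7), uniformly in $t$.

Finally, the average $\tau^{-1}\sum_{t=1}^\tau(A^\top\Lambda)_{i+t}$ telescopes to $\pm\tau^{-1}$ times a difference of two values of $\Delta^{k-1}\Lambda$. By (B.5), its squared norm on $I_1$ is at most $C(w/\tau)^2V\le C(\delta M+\log d)$. The triangle inequality proves (B.7).

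**Step 4: Combining the intervals.** For each steep $I$, take a smooth cutoff $0\le\varphi_I\le1$ equal to one on $I$ and supported in $I_{1/2}$. Put

$$
\Psi=\prod_{I\text{ steep}}(1-\varphi_I),\qquad
\zeta=A^\top(\Psi\lambda)-\Psi A^\top\lambda.
$$

Bounded overlap, (A.5) and (B.6) give $\mathrm E|\zeta|^2\le C\delta\sum_IM_I$. Since $Gb=A^\top\Lambda$,

$$
\langle b,b+e\rangle=\{(1-\Psi)A^\top\Lambda-\mathrm E\zeta\}\cdot(b+e)+(\Psi\Lambda)\cdot A(b+e).\tag{B.9}
$$

By (B.7), the vector in braces has squared norm at most $C\sum_I\{M_I(\delta M_I+\log d)\}^{1/2}$.

For the last term, $u+e=\hat\theta-\Pi\theta$ implies $\lambda A(u+e)\le0$ entrywise. Consequently,

$$
(\Psi\Lambda)\cdot A(b+e)\le-\mathrm E(u-b)\cdot A^\top(\Psi\lambda)
=-\mathrm E(u-b)\cdot\{\Psi G(u-b)-\Psi\xi+\zeta\}.
$$

This expression involves $u-b$ only on flat members and on a bounded number of sites adjacent to each. By (B.4) and the single-site bound, it is at most $C_\delta\sum_IM_I^{1/2}+C\delta\sum_IM_I$.

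Applying Young's inequality to (B.9) now gives

$$
|b|^2\le C|e|^2+C\sqrt\delta\sum_IM_I+C_\delta N\log^2d.
$$

Use (B.3) and choose $\delta$ small enough to absorb $|b|^2$. This proves (B.1). ∎

## C Smooth staircases

Fix a smooth function $\varphi$ with $1_{[-1/2,1/2]}\le\varphi\le1_{[-1,1]}$. For a period $P$ and an integer $J$, put $N=d/P$ and $\omega=2^{-J}P$. Define $f(x)=c_*x^k+f_0(x)$, with $f_0$ periodic of period $P$ and mean zero, by

$$
f^{(k)}(x)=\omega^{-k-1/2}\sum_{j\in\mathbb Z}\varphi\{(x-jP)/\omega\}.
$$

For fixed $J$, scaling gives

$$
c_*=O(P^{-k-1/2}),\qquad\sup_x|f_0^{(j)}(x)|=O(P^{-j-1/2})\quad(j\ge0).\tag{C.1}
$$

**Lemma C.1.** *Suppose (G1) holds, $P\to\infty$ and $N\ge\log d$. For a sufficiently large fixed $J$ and all large $d$, there is $h\in(0,1]$ such that $\theta_i=hf(i)$ satisfies*

$$
N\le\|b\|^2\le\mathrm E\|u\|^2\le CN,\qquad m(\theta)-\mathrm Em(\hat\theta)\ge N.
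$$

*Proof.* Until the final step, constants do not depend on $J$.

*Upper bounds.* Apart from $O(1)$ sites at the ends, partition the indices into intervals whose lengths are comparable to a small multiple of

$$
\min\{\omega+\operatorname{dist}(i,P\mathbb Z),\ i,\ d-i\}.
$$

There are $O(NJ+\log d)=O(NJ)$ intervals. Their enlargements have bounded overlap, and $\ell^{k+1/2}\max_{I_1}a_i\le C$ on each. By (A.3), $\xi\cdot u-\|u\|^2=\lambda\cdot a\ge0$. Lemma A.1 therefore gives

$$
\|b\|^2\le\mathrm E\|u\|^2\le\mathrm E\xi\cdot u\le CNJ+C\sqrt{NJ}\,\|b\|.
$$

Since $F(\theta+Z)=\|Z-u\|^2$, it follows that, for all $h\in[0,1]$,

$$
\mathrm E\|u\|^2\le C_2NJ,\qquad0\le\mathrm E\|Z\|^2-m(\theta)\le2C_2NJ.\tag{C.2}
$$

At $\theta=0$, only $O(\log d)$ intervals are needed. For later use, we record

$$
\mathrm E\|\Pi Z\|^2\le C\log d.\tag{C.3}
$$

*Choice of the height.* Fix $\gamma\in(0,1/2]$. Telescoping (C.2) along the heights $1,\gamma,\gamma^2,\dots$ produces $h\in[2^{-J/8},1]$ with

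$$
\Gamma:=m(\gamma\theta)-m(\theta)\le C_\gamma N.
$$

Since $\langle b,\theta\rangle=\Lambda\cdot a\ge0$, inequality (A.2) gives

$$
\Lambda\cdot a+\|b(\gamma\theta)-b\|^2\le\Gamma.\tag{C.4}
$$

*Lower bound on the bias.* Consider the intervals $I=[jP+2\ell,jP+3\ell)$, where $1\le j\le N-1$, $\ell=2^{-i}P$ and $3\le i\le J/2$. Their number is of order $NJ$. Their enlargements $I_1$ have bounded overlap, and $a=0$ on them. By (C.2), at least half have $H\le C$ in Lemma A.1.

In the middle of such an interval, place a smooth bump $g$ of width $\nu\ell$ with $|g|=1$. Then $\mathrm E|\xi\cdot g|\ge c$, whereas Lemma A.1 gives $\mathrm E|u\cdot Gg|\le C\sqrt\nu$. For a small fixed $\nu$, (A.3) implies $\mathrm E|\lambda\cdot Ag|\ge c/2$. The entries of $Ag$ are $O(\ell^{-k-1/2})$ and vanish outside $I$. Hence

$$
\ell^{-k-1/2}\sum_{i\in I}\Lambda_i\ge c.\tag{C.5}
$$

For each interval in the family, solve $\Delta^k\psi_I=\ell^{-k-1/2}1_I$ with $\psi_I=0$ to the right of $I$. On $[jP-\omega,jP+3\ell]$, its difference of order $i\le k$ is $O(\ell^{-i-1/2})$. Multiply $\psi_I$ by a smooth cutoff rising from zero to one on $[jP-\omega/8,jP+\omega/8]$. Let $\psi$ be the sum of the resulting sequences.

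Summing geometric series shows that the part belonging to $jP$ is at most $C(|i-jP|+2^{-J/2}P)^{-1/2}$ in absolute value at site $i$. Thus $\|\psi\|^2\le CNJ$. Where a cutoff changes,

$$
|(A\psi)_i|\le C2^{-J/4}\omega^{-k-1/2}\le h\omega^{-k-1/2}=a_i
$$

for large $J$. By (C.4) and (C.5),

$$
\langle b,\psi\rangle=\Lambda\cdot A\psi\ge cNJ-C_\gamma N.
$$

Therefore $\|b\|^2\ge c_2NJ$ once $J$ is large in terms of $\gamma$. The constant $c_2$ depends on neither.

*The bootstrap mean.* Adding an element of $\mathcal C$ cannot increase $F$, a property also exploited in [10]. Thus $m(\hat\theta)\le m(\gamma\hat\theta)=m(\gamma\theta+\gamma u)$. By (A.2), (C.2) and (C.4),

$$
\begin{aligned}
m(\theta)-\mathrm Em(\hat\theta)
&\ge-\Gamma+2\gamma\langle b(\gamma\theta),b\rangle-\gamma^2\mathrm E\|u\|^2\\
&\ge(\gamma c_2-\gamma^2C_2)NJ-2C_\gamma N.
\end{aligned}
$$

Choose $\gamma\le c_2/(2C_2)$, and then choose $J$ large. ∎

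*Proof of Corollary 2.2.2.* Taylor expansion on $N=\lceil n^{1/(2s+1)}\rceil$ equal intervals gives $|\theta-\vartheta|^2\le CnN^{-2s}\le CN$. Theorem 2.2.1 with $\rho=0$ proves the upper bound.

For the lower bound, use Lemma C.1 with $d=n$ and $N=\epsilon n^{1/(2s+1)}$. By (C.1) and $s\ge k$, the function $\beta(t)=hf(nt)$ has Hölder norm at most $CN^{s+1/2}/\sqrt n$. This is at most $R$ for small $\epsilon$. ∎

## D Gaussian approximation

*Proof of Proposition 2.3.1.* Let $\Phi=\sqrt K(\phi_j)_j$ and $G_0=\int_0^1\Phi\Phi^\top\pi$. By B-spline stability, the eigenvalues of $G_0$ are bounded away from zero and infinity. Represent each spline as $n^{-1/2}\Phi^\top$ times a coefficient vector, and put $U_{i,l}=\mathbf X_i\otimes\Phi(T_{i,l})$.

*Linearization.* The empirical Gram matrix $\widehat{\mathbf G}=n^{-1}\sum_iL_i^{-1}\sum_lU_{i,l}U_{i,l}^\top$ has mean $\mathbf G=\Sigma\otimes G_0$. Since $|U_{i,l}|^2\le CK$, the matrix Bernstein inequality [15] gives

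$$
\|\widehat{\mathbf G}-\mathbf G\|_{\rm op}=O_P(\epsilon_n),\qquad
\epsilon_n=\sqrt{K\log n/n}=o(K^{-1/2}).\tag{D.1}
$$

Put $V_i=L_i^{-1}\sum_lU_{i,l}\varepsilon_i(T_{i,l})$. The spline approximation error contributes to the normalized score a vector of mean zero and second moment $O(K\cdot K^{-2})$. Hence the unconstrained coefficient vector equals that of the population projection plus

$$
\mathbf G^{-1}n^{-1/2}\sum_iV_i+o_P(1).
$$

Likewise, the $r$th unconstrained bootstrap vector equals the constrained vector plus $\mathbf G^{-1}n^{-1/2}\sum_iw_i^{(r)}V_i+o_P(1)$. Indeed, replacing residuals by errors changes the bootstrap score by a vector with conditional second moment $O_P\{K(K/n+K^{-2})\}=o_P(1)$.

*Coupling.* Zhai's theorem [17] concerns i.i.d. centered vectors in $\mathbb R^{d'}$ of norm at most $M$. It bounds the quadratic Wasserstein distance between their normalized sum and the Gaussian law with the same covariance by $5\sqrt{d'}M(1+\log n)/\sqrt n$.

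Apply it to $(1,w_i^{(1)},\dots,w_i^{(B)})\otimes V_i$, truncated at norm $\sqrt K n^\epsilon$ and recentered. The moment conditions make the truncation error $o(1)$ in mean square, for both the sum and its Gaussian counterpart. For small $\epsilon$, the bound is $O(Kn^{\epsilon-1/2}\log n)=o(1)$. The untruncated covariance is block diagonal with equal blocks. Thus the $B+1$ scores are within $o_P(1)$ of i.i.d. Gaussian vectors.

*Change of metric.* Let $x$ and $\hat x$ be the projections of $y$ onto the null cone in the metrics $\mathbf G$ and $\widehat{\mathbf G}$. Adding their variational inequalities gives

$$
(\hat x-x)^\top\widehat{\mathbf G}(\hat x-x)\le(y-x)^\top(\widehat{\mathbf G}-\mathbf G)(\hat x-x).
$$

When $|y-x|=O_P(\sqrt K)$, (D.1) shows that the projections differ by $o_P(1)$ and the squared distances by $o_P(\sqrt K)$.

*Removal of unconstrained coordinates.* Let $\mathcal J$ index the $d$ B-splines defining $\theta$. The $k$th derivative of a spline of order $k+2$ is piecewise linear. Its values at the knots in $\mathcal I$ are positive multiples of the $k$th differences of the coefficients in $\mathcal J$. Thus the constraint is exactly $A\theta\ge0$.

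Since $(\Sigma^{-1})_{11}=1$ and $(\Sigma^{-1}\mathbf X)_1=\widetilde X$, minimizing over all other coordinates gives

$$
G=\{(G_0^{-1})_{\mathcal J\mathcal J}\}^{-1},\qquad Z=(G_0^{-1}\zeta)_{\mathcal J},\qquad\xi=GZ.
$$

Here $\zeta$ is centered Gaussian with covariance

$$
\int\Phi\Phi^\top\sigma^2\pi+\mathrm E(1-1/L)\operatorname{Cov}\Big(\widetilde X\int\Phi\varepsilon\pi\Big),
$$

and measurement errors are omitted from the second term. This proves (b), with $\Omega=\operatorname{Cov}\xi$.

The first covariance term has eigenvalues bounded away from zero and infinity, and the second has bounded trace. Decompose $\zeta=\zeta^0+\zeta^1$ accordingly, with $\zeta^0=\int\Phi\sigma\sqrt\pi\,\mathrm dW$ for a two-sided Brownian motion $W$. By the block inverse formula, $G$ differs from $(G_0)_{\mathcal J\mathcal J}$ only in its first and last diagonal $q\times q$ blocks, and $\xi$ agrees with $\zeta$ at interior indices. Translating $W$ by $t/K$ and using the Lipschitz conditions proves (G2) for $\xi^0$. This gives (a). ∎

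For Remark 1, when $\pi$ is uniform, the statistic in [13] uses a quadratic form within $O_P(n^{-1/2})$ of $\mathbf G$. It is therefore $D_n\{1+O_P(\epsilon_n)\}$. Using constrained residuals changes the bootstrap score by a vector of conditional second moment $O(KD_n)$, which is $o_P(1)$ when $F(\theta)=O(K)$.

*Proof of Theorem 2.3.2.* For (a), we use the second-order Poincaré method, as in [12, 14]. Chatterjee's inequality [5] states that, for a smooth function $f$ of a standard Gaussian vector with finite fourth moment,

$$
d_{\rm TV}\{\mathcal L(f),N(\mathrm Ef,\operatorname{Var}f)\}
\le\frac{2\sqrt5\,(\mathrm E|\nabla f|^4)^{1/4}(\mathrm E\|\nabla^2f\|_{\rm op}^4)^{1/4}}{\operatorname{Var}f}.
$$

The gradient of $F$ is Lipschitz and bounded by $C\sqrt F$. After mollification, the inequality gives the bound $C\sqrt K/v_n^2$. This tends to zero when $v_n\ge K^{1/3}$. Otherwise, both normalized laws concentrate at zero. Proposition 2.3.1 proves the first assertion.

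If $F(\theta)/K\to\infty$, the linearization gives $nD_n/K\to\infty$ in probability. Meanwhile $nD_n^{(r)}=O_P(K)$, because the bootstrap is centered in the cone.

For (b), remove $p_0$, which does not affect $F$. Then $\|\theta\|=O(K^{1/4})$. We have

$$
F(y)=\|y\|^2-\|\Pi y\|^2,\qquad
\|\Pi y\|=\sup\{\langle y,x\rangle:x\in\mathcal C,\ \|x\|\le1\}.
$$

Subadditivity with (C.3) gives an upper bound, and evaluation at a maximizer for $\theta$ gives a lower bound, showing that $\|\Pi(\theta+Z)\|=\|\Pi\theta\|+O_P(\sqrt{\log K})$. Hence

$$
F(\theta+Z)=\|Z\|^2+F(\theta)+o_P(\sqrt K).
$$

The same argument applies conditionally with $\hat\theta$ in place of $\theta$, and $F(\hat\theta)=0$.

Let $t_j$ be the center of the support of $\phi_j$, and extend $\sigma$ by constants outside $[0,1]$. The matrix $\Omega-G\operatorname{diag}\{\sigma^2(t_j)\}$ has bounded nuclear norm. It is the sum of a banded matrix with entries $O(1/K)$, a bounded matrix of bounded rank, and $\operatorname{Cov}\xi^1$. Thus $\|Z\|^2$ has mean $K\int_{\mathcal I}\sigma^2+O(1)$ and variance $2K\int_{\mathcal I}\sigma^4+O(1)$. It is asymptotically normal, being a sum of independent chi-squared variables with bounded weights.

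Finally, $F(\theta)/\sqrt K\to\inf_f\int_{\mathcal I}(g-f)^2\pi$. The lower bound is immediate. For the upper bound, approximate in $L^2$ by a smooth function having the shape on a neighborhood of $\mathcal I$, and use its values at the $t_j$ as B-spline coefficients. ∎

## E Proof of Theorem 2.4.1

### E.1 Failure below the threshold

Choose $N=n^\nu$ with $\kappa/2<\nu<\min\{\kappa,1/(2s+1)\}$, and let $\theta'_j=hf(j)$ be given by Lemma C.1. Number the B-splines in $\mathcal J$ from 1 to $d$. Put

$$
\beta_{n,1}(t)=\sqrt{K/n}\;hf\{1+K(t-t_1)\},
$$

and set the other coefficients to zero. By (C.1), the Hölder norm is $O(N^{s+1/2}/\sqrt n)=o(1)$, and $H_0$ holds.

The spline $\sum_j\beta_{n,1}(t_j)\phi_j$ reproduces the polynomial part up to an additive constant. It approximates the periodic part with uniform error $O\{(N/K)\sqrt{N/n}\}$. After removing a constant sequence, which affects neither $m$ nor $b$,

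$$
\|\theta-\theta'\|^2=O(N^3/K^2)=o(N).
$$

Let $\hat\theta'=\Pi(\theta'+Z)$. Then $\|\hat\theta-\hat\theta'\|\le\|\theta-\theta'\|$ and $\|b(\hat\theta')\|\le\|b(\theta')\|+\|\hat\theta'-\theta'\|$. By (A.2) and Lemma C.1,

$$
m(\theta)-\mathrm Em(\hat\theta)\ge N-o(N).
$$

Also, $F(\theta)=o(K)$. The Gaussian Poincaré inequality shows that the two leading terms in Proposition 2.3.1(b) have variance $O(K)$. Therefore

$$
nD_n-\max_{r\le B}nD_n^{(r)}\ge N-o(N)-O_P(\sqrt K).
$$

Since $N/\sqrt K\to\infty$, part (a) follows. ∎

### E.2 Validity above the threshold

The spline projection of a null function need not satisfy the constraint. We first control this effect.

Extend $\beta_1$ to the line with bounded Hölder norm. Choose symmetric weights $c_{-2},\dots,c_2$ such that

$$
\Big(\sum_lc_le^{\mathrm ilx}\Big)\Big\{\frac{\sin(x/2)}{x/2}\Big\}^q=1+O(x^6).
$$

Put $\beta^\circ=\sum_lc_l\beta_1(\cdot+l/K)$ and $\theta_j^\circ=\sqrt{n/K}\,\beta^\circ(t_j)$.

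**Lemma E.1.** *Under the conditions of Theorem 2.4.1(b), uniformly over $\mathcal H_0(s,R)$,*

$$
\|\theta-\theta^\circ\|^2+F(\theta)=o(\sqrt K).
$$

*Proof.* Let $Q\beta_1=\sum_j\beta^\circ(t_j)\phi_j$. By Poisson summation, $Q$ reproduces polynomials of degree below $q$. Its error on a polynomial of degree $q$ is $1/K$-periodic with mean zero, and hence is orthogonal on the line to every $\phi_j$. In particular,

$$
\|\beta_1-Q\beta_1\|_\infty\le CK^{-\min(s,q)},\qquad
\|\theta-\theta^\circ\|^2\le CnK^{-2\min(s,q)}.
$$

Suppose first that $\kappa>2/(4q+1)$. Since $s>s^*$, the last bound is $o(\sqrt K)$. The theorems of DeVore [8] and Beatson [3] give a monotone or convex spline of order $q$ on the equally spaced knots in $\mathcal I$, with uniform error $O(K^{-\min(s,q)})$. Thus the same bound holds for $F(\theta)$.

Now suppose $1/(2q+1)\le\kappa\le2/(4q+1)$. Then $s>2q$ and $n\le CK^{2q+1}$. The orthogonality above, Taylor expansion and the Lipschitz property of $\pi$ give

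$$
\int_0^1\phi_j(\beta_1-Q\beta_1)\pi=O(K^{-q-2})
$$

when $\phi_j$ is supported in $[0,1]$. The remaining $O(1)$ integrals are $O(K^{-q-1})$. The normal equations imply $\|\theta-\theta^\circ\|^2\le CnK^{-2q-1}=O(1)$.

It remains to bound $F(\theta^\circ)$. Put

$$
a=A\theta^\circ,\qquad f(x)=\sqrt nK^{-k-1/2}\beta_1^{(k)}\{\inf\mathcal I+(x-1)/K\}.
$$

Then $f\ge0$ on $[1,d-k]$ and $|f^{(j)}|\le CK^{2-j}$ for $j\le k+4$. Moreover, $a_i$ is the convolution of $f$ at $i$ with a fixed symmetric, compactly supported kernel of integral one. Hence $|a_i-f(i)|\le C\{|f''(i)|+1/K\}$.

Split $[1,d-k]$ into $O(K^{1/3})$ intervals of length at most $K^{2/3}$. On each, $f''$ varies by $O(K^{-1/3})$, so one of the following holds.

- We have $|f''|\le CK^{-1/3}$ throughout. The interval then contributes $O(1)$ to $\sum_i(a_i)_-^2$.
- The function $f''$ has constant sign, exceeds $K^{-1/3}$ in absolute value, and varies by a factor of at most two. A negative $a_i$ then requires $0\le f(i)\le C\min|f''|$. Only $O(1)$ integers can satisfy this, as is seen from a second divided difference at three widely separated ones. Each contributes $O(1)$.

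Consequently,

$$
\sum_i(a_i)_-^2\le CK^{1/3}.\tag{E.1}
$$

We now remove the negative entries. First add $K^{-k-1}i^k/k!$ to $\theta_i^\circ$. This has squared norm $O(1/K)$ and adds $K^{-k-1}$ to both $a$ and $f$.

Fix a large integer $M$. For $i$ more than $2M$ sites from the ends, put $P_i=\max_{[i-M,i+M]}f\ge K^{-k-1}$. On $[i-2M,i+2M]$, the function $f$ is within $O(K^{-k-2})=o(P_i)$ of a polynomial of degree $k+3$. Norm equivalence for polynomials of this degree gives, for large $K$,

$$
|a_j-f(j)|\le CM^{-2}P_i\qquad(|j-i|\le M).
$$

It also gives an integer $1\le l\le M$ with $f(i-l),f(i+l)\ge cP_i$. For this last claim, apply the inequality $\|p_1p_2\|_\infty\ge c\|p_1\|_\infty\|p_2\|_\infty$ to the polynomial and its reflection about $i$. The constants $c,C$ do not depend on $M$.

Thus, if $a_i<0$, then $|a_i|\le CM^{-2}\min(a_{i-l},a_{i+l})$. Move mass $|a_i|/2$ from each of these two sites to $i$. Each site is charged at most $2M$ times, so it remains nonnegative for large $M$.

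Each move preserves the sum and first moment of $a$. Since $k\le2$, it is produced by changing $O(M)$ nearby entries of $\theta^\circ$ by $O(M|a_i|)$. A negative entry within $2M$ sites of an end is removed by a discrete truncated power supported between that entry and the end. By (E.1), all the changes together have squared norm $O(K^{1/3})$. Hence $F(\theta^\circ)=O(K^{1/3})$. ∎

*Proof of part (b).* Take any sequence in $\mathcal H_0(s,R)$. Approximate $\beta^\circ$ by Taylor polynomials on $N=\lceil n^{1/(2s+1)}\rceil$ intervals. The resulting sequence satisfies $\|\theta^\circ-\vartheta\|^2\le CN$. The noise component $\xi^1$ changes the bias by $O(1)$. Theorem 2.2.1 and Lemma E.1 therefore give

$$
\|b(\theta)\|^2\le o(\sqrt K)+C\{n^{1/(2s+1)}+K^{1/3}\}\log^2K=o(\sqrt K).\tag{E.2}
$$

Let $\hat\theta=\theta+u=\Pi(\theta+Z_0)$, and put

$$
F_r=F(\theta+Z_r),\qquad W=F(\hat\theta+Z_r)-F_r\quad(r\ge1).
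$$

Write $\mathrm E'$ for expectation given $Z_0$, and let $V=\mathrm E'\|\mathcal R(\hat\theta+Z_r)-\mathcal R(\theta+Z_r)\|^2$. By (A.1) and the Gaussian Poincaré inequality,

$$
\mathrm E'W\ge-2\langle b,u\rangle+V,\qquad\operatorname{Var}'W\le CV.
$$

For $V>0$, use $(x-V)_+\le x^2/(4V)$. For $V=0$, the variable $W$ is conditionally constant. In both cases, $\mathrm E'W_-\le2|\langle b,u\rangle|+C$. By (A.4) and (E.2),

$$
\mathrm EW_-\le C(1+\|b\|^2)=o(\sqrt K).
$$

With $F_0=F(\theta+Z_0)$, Proposition 2.3.1 now gives

$$
nD_n^{(r)}-nD_n\ge F_r-F_0-o_P(\sqrt K).\tag{E.3}
$$

For $\eta>0$, rejection therefore implies, outside an event of vanishing probability, that fewer than $\alpha B$ of $F_1,\dots,F_B$ are at least $F_0$. These $B+1$ variables are i.i.d., so that event has probability at most $\alpha_B$. ∎

*Proof of part (c).* In either case, there is an interval $I$ of at least $cK$ sites on which $A\theta^\circ=o(1)$ uniformly. In the first case, this follows from $|(A\theta^\circ)_i|\le C\sqrt nK^{-k-1/2}$.

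Apply Lemma A.1 at $\theta^\circ$, on blocks in $I$ whose length tends to infinity sufficiently slowly, and use the single-site bound on the end blocks. Since $\|b(\theta^\circ)\|^2=O(K)$, we obtain $\mathrm E|u-b|_I^2=o(K)$. Lemma E.1 transfers this bound to $\theta$.

Write $Z=SU$, where $U$ is standard Gaussian and the singular values of $S$ are bounded away from zero and infinity. Projection onto the second Hermite polynomials and Gaussian integration by parts give

$$
v_n^2\ge\tfrac12\|\mathrm E\nabla_U^2F(\theta+SU)\|_{\rm HS}^2
=2\|S^\top G\{S-\mathrm E(uU^\top)\}\|_{\rm HS}^2.
$$

By Bessel's inequality, the rows of $\mathrm E(uU^\top)$ indexed by $I$ have total squared norm at most $\mathrm E|u-b|_I^2=o(K)$. The corresponding rows of $S$ have total squared norm at least $cK$. Thus $v_n^2\ge cK$.

By the proof of Theorem 2.3.2(a), the standardized $F_0,\dots,F_B$ converge to independent standard normal variables. The remainder in (E.3) is therefore negligible for their ranks, and the bound $\alpha_B$ holds with $\eta=0$. Theorem 2.3.2(b) shows that it is attained in the limit at $\boldsymbol\beta=0$. ∎

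## References

1. D. W. K. Andrews. Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica*, 68:399–405, 2000.
2. D. W. K. Andrews and X. Shi. Inference based on conditional moment inequalities. *Econometrica*, 81:609–666, 2013.
3. R. K. Beatson. Convex approximation by splines. *SIAM J. Math. Anal.*, 12:549–559, 1981.
4. P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 46:745–780, 2018.
5. Sourav Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 143:1–40, 2009.
6. Sabyasachi Chatterjee, A. Guntuboyina and B. Sen. On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.*, 43:1774–1800, 2015.
7. R. Dai, H. Song, R. F. Barber and G. Raskutti. The bias of isotonic regression. *Electron. J. Stat.*, 14:801–834, 2020.
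8. R. A. DeVore. Monotone approximation by splines. *SIAM J. Math. Anal.*, 8:891–905, 1977.
9. M. Drton and B. Williams. Quantifying the failure of bootstrap likelihood ratio tests. *Biometrika*, 98:919–934, 2011.
10. Z. Fang and J. Seo. A projection framework for testing shape restrictions that form convex cones. *Econometrica*, 89:2439–2458, 2021.
11. J. Frehse. Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg*, 36:140–149, 1971.
12. L. Goldstein, I. Nourdin and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.*, 27:1–47, 2017.
13. K. Han, Y. Park and S.-Y. Kim. Statistical inference for partially shape-constrained function-on-scalar linear regression models. arXiv:2407.00859, 2024.
14. Q. Han, B. Sen and Y. Shen. High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Ann. Statist.*, 50:376–406, 2022.
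15. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.
16. X. Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.
17. A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 170:821–845, 2018.
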